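# An Approximation Algorithm for MAX-2-SAT with Exact Linear, Modular and Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For MAX-2-SAT with a cardinality constraint, Hofmeister achieved the asymptotic ratio 0.75. Raghavendra and Tan later achieved $\alpha-\varepsilon$, where $\alpha\approx 0.929$. We show that, for every fixed $\varepsilon>0$, the ratio $\alpha-\varepsilon$ is achievable in randomized polynomial time under much more rigid constraints. One may impose, all at once, a fixed number of linear equations with polynomially bounded integer coefficients, $O(\log n)$ parity checks, and one linear inequality with arbitrary coefficients. Clauses may be weighted, and all constraints are met exactly. More generally, the result holds for any constraint that a dynamic program with polynomially many states can check in every order of the variables. The main step is a preprocessing phase after which the rounded solution of a semidefinite program lies close to the feasible set.

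## 1 Introduction and Preliminaries

An instance of MAX-2-SAT consists of weighted clauses with at most two literals each, over variables $x_1,\dots,x_n$. The goal is an assignment $x$ that maximizes the weight $\mathrm{val}(x)$ of the satisfied clauses. In MAX-2-SATCC, only assignments with $x_1+\dots+x_n=T$ are admitted.

Sviridenko [S] obtained the ratio $1-1/e$ for this problem, and Bläser and Manthey [BM] obtained 0.6603. Hofmeister [H] reached the asymptotic ratio $3/4$ for unweighted clauses. Raghavendra and Tan [RT] used semidefinite programming to get arbitrarily close to a constant $\alpha>0.92$, defined in Section 2, whose numerical value is about 0.929. Manurangsi [M] supplied a preprocessing step for small $T$ when all literals are positive.

On the hardness side, Austrin and Stanković [AuS] proved that it is Unique-Games-hard to exceed a constant which agrees numerically with $\alpha$. (A proof of the Unique Games Conjecture is given in the preprint [O].) So, as far as this numerical agreement goes, the ratio for one cardinality constraint is settled. We keep that ratio and enlarge the class of constraints.

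The algorithms of [H] and [RT] end by flipping a few bits, which works because an assignment with nearly $T$ ones is near an assignment with exactly $T$ ones. This fails for other equations, even if their coefficients are almost equal. For $n$ divisible by 4, consider
$$n\sum_{i\le n/2}x_i+(n+1)\sum_{i>n/2}x_i=\frac n4(2n+1).$$
Its solutions have $n/4$ ones in each half. The assignment whose ones fill the first half misses the equation by a relative error below $1/n$, yet it is $n/2$ flips away from every solution.

Several papers go beyond one cardinality constraint. Raghavendra and Tan allow weights on the variables, but then meet the constraint only approximately. Abbasi-Zadeh et al. [A+] treat several cardinality constraints, also approximately. Makarychev, Pittu and Vakilian [MPV] meet a fixed number of disjoint cardinality constraints exactly, for MAXCUT. Ageev and Sviridenko [AgS] obtain $3/4$ for positive 2-clauses under a knapsack constraint. Lee, Nagarajan and Shen [LNS] obtain $1/2$ for MAXCUT under constraints that have a dynamic program on a tree decomposition. Satisfiability under modular constraints is studied in [BGG]. We know of no earlier MAX-2-SAT algorithm that beats $3/4$ while exactly meeting a general equation with polynomially bounded coefficients.

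A *partial assignment* is a vector $u\in\{0,1\}^S$ with $S\subseteq\{1,\dots,n\}$. If $u$ and $v$ have disjoint domains, $uv$ denotes their union. For numbers $c_i$ we write $c(u)=\sum_{i\in S}c_iu_i$. We often identify an assignment with the set of its ones. No clause contains a variable twice, and a clause is *positive* if it has no negated literal.

**Definition 1.** *A* summary *for a set $A_0\subseteq\{0,1\}^n$ is a function $\sigma$ on partial assignments with two properties.*

*a) If $u,u'\in\{0,1\}^S$ and $\sigma(u)=\sigma(u')$, then $\sigma(uv)=\sigma(u'v)$ for every $v$ whose domain is disjoint from $S$.*

*b) For $x\in\{0,1\}^n$, the value $\sigma(x)$ determines whether $x\in A_0$.*

*The* width *of $\sigma$ is the maximum, over all $S$, of the number of values of $\sigma$ on $\{0,1\}^S$.*

For a cardinality constraint, the number of ones is a summary of width $n+1$. We study the following problem, where "SC" stands for "summarized constraint".

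**Input:** Clauses $C_1,\dots,C_m$ of length at most 2 with positive rational weights. Circuits computing membership in a set $A_0$ and a summary for $A_0$. An upper bound $N$ on the width of this summary. Integers $c_1,\dots,c_n,b$ of any sign, written in binary.

**Problem MAX-2-SATSC:** Maximize $\mathrm{val}(x)$ over $A=\{x\in A_0\mid c(x)\le b\}$.

Let $L$ be the input length and $OPT$ the optimum. Our randomized algorithm runs in time $(LN)^{\mathrm{poly}(1/\varepsilon)}$. If $A\ne\emptyset$, it outputs some $x\in A$, and with high probability
$$\mathrm{val}(x)\ge(\alpha-\varepsilon)\cdot OPT .$$

The outline of preprocessing, rounding and correcting comes from [H]. We first shrink the instance until an additive error is affordable. Then we search for a vector $p\in[0,1]^n$ with two properties. Independent rounding of $p$ lands near $A$, and a good semidefinite solution has small second moments around $p$. If either property fails, a short guess moves $p$ closer to an optimal assignment. If both hold, we show that the correlated rounding of [RT] lands near $A$ as well. Dynamic programming then makes the correction.

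Several other ingredients have known origins. Approximate kernels serve the purpose of our first phase in [M, MPV], where they are obtained by sorting degrees. Reducing global correlation before rounding is due to [BRS, RT], and Guruswami and Sinop [GS] made its cost singly exponential in the number of conditioning steps. Our search uses the potential argument familiar from weak regularity [FK]. The coordinate-by-coordinate repair behind Rule 2a is in the spirit of [Mar, EMM], and its rounded step functions resemble those used for counting knapsack solutions [G+].

## 2 Dynamic Programming and Threshold Rounding

We say that $u'$ *can replace* $u$ if both have the same domain, $\sigma(u')=\sigma(u)$, and $c(u')\le c(u)$. By Definition 1, such a replacement inside an assignment from $A$ gives an assignment from $A$. Hence replacements on several disjoint sets can be made simultaneously.

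**Lemma 1.** *Let $\ell_i$, $i\in S$, be integers with $\sum|\ell_i|\le K$. In time polynomial in $L,N,K$ one can compute a table $\mathrm{Tab}(S,\ell)\subseteq\{0,1\}^S$ with at most $N(2K+1)$ entries such that every $u\in\{0,1\}^S$ can be replaced by an entry $u'$ with $\ell(u')=\ell(u)$.*

*Proof.* Add the variables of $S$ one at a time. Extend each stored assignment in both ways, and for each pair $(\sigma(u),\ell(u))$ keep one assignment of least cost $c(u)$. The claim follows by induction from property a). $\square$

In particular, we can test whether $A$ is empty, and optimize over $A$ any linear function with polynomially bounded integer coefficients.

We use the standard semidefinite relaxation, which ignores $A$. Let $\mathcal M$ be the set of positive semidefinite matrices $M$, indexed by $0,\dots,n$, with
$$M_{00}=1,\qquad M_{ii}=M_{0i}=:y_i,\qquad \max\{0,y_i+y_j-1\}\le M_{ij}\le\min\{y_i,y_j\}.$$
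The numbers $y_i,y_j,M_{ij}$ are the expectations of $x_i,x_j,x_ix_j$ under a unique *local distribution* on two bits. Let $z_C(M)$ be the probability that this distribution satisfies the clause $C$. The weighted sum $\mathrm{val}(M)$ of the $z_C(M)$ is affine in $M$. An assignment $x$ gives the matrix $M(x)=(1,x)(1,x)^T\in\mathcal M$, of value $\mathrm{val}(x)$.

The matrix $\Sigma=(M_{ij}-y_iy_j)_{i,j\ge1}$ is positive semidefinite, so it is the Gram matrix of vectors $v_i$, with $|v_i|^2=y_i(1-y_i)$. Let $\Phi$ be the normal distribution function and $t_i=\Phi^{-1}(y_i)$. *Threshold rounding* [RT] draws a standard Gaussian vector $g$ and sets
$$x_i(g)=1\iff g\cdot v_i/|v_i|\le t_i .$$
If $v_i=0$, it sets $x_i(g)=y_i$. Thus $E[x_i(g)]=y_i$. We define $\alpha\le 1$ as the largest constant for which
$$\Pr[x(g)\text{ satisfies }C]\ge\alpha\cdot z_C(M)$$
holds for all $M$ and all clauses of length at most 2.

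By a computer-assisted analysis, [RT, Section 5] shows that two literals are rounded to different values with at least 0.85 times the probability that they differ in the local distribution. We have $l\vee l'=(l+l'+|l-l'|)/2$ and $|l-l'|\le l+l'$, and the expectation of $l+l'$ is preserved. Hence $\alpha\ge(1+0.85)/2>0.92$. For the value $\alpha\approx0.929$, see [AuS]. Our analysis of the rounding uses only the definition of $\alpha$.

We also need Gaussian concentration [BLM, Theorem 5.5 and Section 2.5]: if $f_1,\dots,f_J$ are $\Lambda$-Lipschitz functions of a standard Gaussian vector, then
$$E\Big[\max_j\big(E[f_j]-f_j\big)\Big]\le\Lambda\sqrt{2\ln J}.\tag{1}$$

As is customary, we describe Gaussian sampling and matrix factorization in real arithmetic. Feasibility of the output depends only on the exact computation in Lemma 1.

## 3 Threshold Rounding with Preprocessing

Assume $A\neq\emptyset$ and $0<\varepsilon\le1/2$. Put
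$$k=\lceil18/\varepsilon\rceil,\qquad \eta=\frac1{144k^4},\qquad \kappa=\big\lceil4\eta^{-9}\ln(2N/\eta^3)\big\rceil .$$
We describe one *run*. The algorithm makes many independent runs and returns the best result.

### Phase 1: Shrinking the instance

**Step 1a.** Pick a uniformly random clause, of weight $\omega$, say. Delete all heavier clauses and replace each remaining weight $\omega_C$ by the integer $\lfloor km\,\omega_C/\omega\rfloor$. Call the new optimum $OPT_1$.

**Step 1b.** Find an element of $A$ and complement the variables which it sets to one, adjusting the clauses, $\sigma$, $c$ and $b$ accordingly. Now $0\in A$.

**Step 1c.** Put each variable independently and uniformly into one of $k$ blocks $S_1,\dots,S_k$. A positive clause of length 2 is *internal* if its variables share a block. Among the clauses on variable $i$, let $d_i^+$ be the weight of the positive ones, $d_i^-$ the weight of the others, and $e_i$ the weight of the non-internal positive ones. Put $d_i=d_i^++d_i^-$ and $H_0=\{i\mid d_i^-\ge d_i/k\}$.

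Perform rounds $t=0,\dots,k-1$. In round $t$, for each $j$ and successively for $h=1,\dots,k$, choose a uniformly random entry $z^{j,h}$ of $\mathrm{Tab}(S_j\setminus H_t,\ell)$. Here $\ell_i=0$ for $i\in z^{j,1}\cup\dots\cup z^{j,h-1}$, and $\ell_i=e_i$ otherwise. Let $H_{t+1}$ be the union of $H_t$ and these $k^2$ entries.

**Step 1d.** Let $D=d(H_k)$. If $D=0$, the run outputs $0$. Otherwise fix all variables outside $H_k$ to zero, simplify the clauses, remove those that have become constant, and divide all clause weights by $2D$.

In Phases 2 and 3, the symbols $n$, $A$ and val refer to this *reduced instance*, whose optimum is $OPT_2$. The function $\sigma$ is still a summary of width at most $N$, and $0\in A$. Define
$$w_i=\frac{nd_i+D}{2nD},\qquad \|u\|_1=\sum_i w_i|u_i|,\qquad\langle u,v\rangle=\sum_i w_iu_iv_i,\qquad\|u\|_2^2=\langle u,u\rangle .$$
The $w_i$ are positive and sum to 1, so $\|u\|_1\le\|u\|_2$. The values of assignments and of matrices in $\mathcal M$ lie in $[0,1]$, and
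$$|\mathrm{val}(x)-\mathrm{val}(x')|\le\|x-x'\|_1.\tag{2}$$
Distances, written dist, refer to $\|\cdot\|_1$. The Euclidean norm and inner product are written $|u|$ and $u\cdot v$.

### Phase 2: Searching for a center

This phase maintains a vector $p\in[0,1]^n$, initially zero. It uses two objects that depend on $p$.

The first is a *repair cost* $U$. Fix an order $\pi$ of the variables. For complete assignments, let $U(x)=0$ if $x\in A$ and $U(x)=1$ otherwise. If $u$ assigns a proper prefix of $\pi$ and $i$ is the next variable, let $U(u)$ be
$$p_i\min\{U(u1),\,U(u0)+w_i\}+(1-p_i)\min\{U(u0),\,U(u1)+w_i\},\tag{3}$$
rounded up to a multiple of $\eta/n$. Let $\gamma_\pi(u)$ be the number $(U(u1)-U(u0))/w_i$, truncated to $[-1,1]$.

The second is a *second moment matrix*. With $W=\mathrm{diag}(w_1,\dots,w_n)$, put
$$Q(M)=W^{1/2}\big(\Sigma+(y-p)(y-p)^T\big)W^{1/2}.$$
This matrix is positive semidefinite. It is affine in $M$, because the terms $y_iy_j$ cancel. Let $\lambda(M)$ be its largest eigenvalue. With $Y$ ranging over positive semidefinite matrices of trace 1, the minimax theorem gives
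$$\max_{M\in\mathcal M}\big[\mathrm{val}(M)-\kappa\lambda(M)\big]=\min_Y\max_{M'\in\mathcal M}\big[\mathrm{val}(M')-\kappa\,\mathrm{Tr}(YQ(M'))\big].$$
Both sides are convex programs that the ellipsoid method solves to additive error $\eta/2$ in polynomial time [GLS]. We therefore obtain $M$ and $Y$ with
$$\mathrm{val}(M)-\kappa\lambda(M)\ge\mathrm{val}(M')-\kappa\,\mathrm{Tr}(YQ(M'))-\eta\quad\text{for all }M'\in\mathcal M.\tag{4}$$

Each iteration computes such a pair for the current $p$ and then applies one of the following rules, each with probability $1/3$. After an update, the coordinates of $p$ are truncated to $[0,1]$.

**Rule 2a:** Choose an order $\pi$ and a number $h\in\{1,\dots,n\}$ uniformly. Let $P$ consist of the first $n-h$ variables. For $i\notin P$, obtain $\pi^i$ from $\pi$ by moving $i$ directly behind $P$. For $u\in\{0,1\}^P$ define $q(u)\in[-1,1]^n$ by
$$q_i(u)=0\quad(i\in P),\qquad q_i(u)=\gamma_{\pi^i}(u)\quad(i\notin P).$$
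Compute a list of at most $3n^2N/\eta$ vectors in $[-1,1]^n$ containing every $q(u)$ (see Lemma 3). Pick $q$ uniformly from the list and replace $p$ by $p-(\eta^2/8)q$.

**Rule 2b:** Draw a Gaussian vector $\xi$ with mean zero and covariance matrix $Y$. With $s=\sqrt{\eta/\kappa}$, replace $p$ by $p+(s/20)W^{-1/2}\xi$.

**Rule 2c:** Go to Phase 3.

Put $I_a=64/\eta^4$ and $I_b=20\kappa/\eta$. If $I_a+I_b+1$ iterations pass without Rule 2c, the run outputs $0$.

### Phase 3: Rounding and correcting

Apply threshold rounding to $M$, and output an element of $A$ nearest to $x(g)$. Lemma 1 finds one, since the numbers $2nDw_i$ are polynomially bounded integers.

Every output is translated back to the original variables. A run always produces a feasible assignment, and it takes time polynomial in $L$, $N$ and $1/\varepsilon$.

### Analyzing the Algorithm

We begin with Phase 1, which serves to make $D$ comparable to the optimum.

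**Lemma 2.** *With probability at least $(LN)^{-\mathrm{poly}(k)}$, Step 1c yields $D\le6k^3\,OPT_1$, and some feasible $\hat x\subseteq H_k$ has value at least $(1-16/k)\,OPT_1$.*

*Proof.* We work with the instance after Step 1b. Let $x^*$ be optimal. The feasible assignment $0$ satisfies all non-positive clauses, and any $x$ satisfies all positive clauses which meet its ones. So for all $x\in A$,
$$\sum_id_i^-\le2\,OPT_1,\qquad e(x)\le d^+(x)\le2\,OPT_1,\qquad d(x)\le4\,OPT_1.\tag{5}$$

By Markov's inequality, with probability at least $1/2$ the internal clauses satisfied by $x^*$ weigh at most $2\,OPT_1/k$. Call a choice $z^{j,h}$ *correct* if it can replace the restriction of $x^*$ to $S_j\setminus H_t$ and has the same $\ell$-value. By Lemma 1, each of the $k^3$ choices is correct with conditional probability at least $1/(N(4km^2+1))$. Assume that all these events occur.

Each $z^{j,h}$ is then part of a feasible assignment. By (5), $d(z^{j,h})\le4\,OPT_1$ and $d(H_0)\le2k\,OPT_1$. This gives the bound on $D$.

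Again by (5), there is a round $t$ with $e(x^*\cap(H_{t+1}\setminus H_t))\le2\,OPT_1/k$. Fix this round and put $X=x^*\cap H_t$. Choose $h_1,\dots,h_k\in\{1,\dots,k\}$ independently and uniformly, and let
$$\hat x=X\cup\bigcup_jz^{j,h_j},\qquad Z=\bigcup_j\Big(z^{j,h_j}\setminus\bigcup_{h<h_j}z^{j,h}\Big).$$
Then $\hat x\in A$ and $X\cup Z\subseteq\hat x\subseteq H_k$. A variable lies in $Z$ with probability at most $1/k$, independently for different blocks. Correctness of the choices gives
$$e(Z)\ge e(x^*\setminus H_{t+1})\ge e(x^*\setminus H_t)-2\,OPT_1/k .$$

Let $\mathrm{pos}(x)$ be the weight of the non-internal positive clauses satisfied by $x$. The sum $\mathrm{pos}(X)+e(Z)$ exceeds $\mathrm{pos}(X\cup Z)$ by the weight of those clauses that join $Z$ to $X$ or lie within $Z$. The expected weight of the first kind is at most $e(X)/k$. By independence of the blocks, that of the second kind is at most $E[e(Z)]/k$. Both bounds are at most $2\,OPT_1/k$. Hence
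$$E[\mathrm{pos}(\hat x)]\ge\mathrm{pos}(X)+e(x^*\setminus H_t)-6\,OPT_1/k\ge\mathrm{pos}(x^*)-6\,OPT_1/k .$$

The assignments $x^*$ and $\hat x$ differ only outside $H_0$, where $d_i^-\le d_i/k$. So the loss on non-positive clauses is at most $(d(x^*)+d(\hat x))/k\le8\,OPT_1/k$. Including the internal clauses, the expected total loss is at most $16\,OPT_1/k$. Some outcome $\hat x$ does at least this well. $\square$

For Lemmas 3–6, let $x^*$ be an optimal assignment of the reduced instance. We measure progress by
$$\Psi(p)=\|p-x^*\|_2^2\in[0,1].$$
Let $\Delta(p)=E[\mathrm{dist}(z,A)]$, where the bits $z_i$ are independent with means $p_i$. Coupling the bits coordinatewise shows that
$$|\Delta(p)-\Delta(p')|\le\|p-p'\|_1.\tag{6}$$

**Lemma 3.** *The list in Rule 2a can be computed in time polynomial in $L,N,1/\eta$. If $\Delta(p)\ge2\eta$, then with probability at least $\eta^3/(24n^3N)$ the rule decreases $\Psi$ by at least $\eta^4/64$.*

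*Proof.* By Definition 1, recursion (3) can be carried out on pairs $(\beta,\theta)$, where $\beta$ is the summary of a prefix assignment and the integer $\theta$ stands for its cost. By backward induction, $U(\beta,\theta)$ is nondecreasing in $\theta$. Since $n/\eta$ is an integer, its values are multiples of $\eta/n$ in $[0,1]$. So for each $\beta$ it is a step function with at most $n/\eta$ jumps. These lie among the jumps of its two successor functions, one of them shifted by $c_i$. All the functions can thus be computed in polynomial time.

For fixed $\beta=\sigma(u)$, each coordinate of $q(u)$ is determined by two such step functions of $c(u)$. This leaves at most $N(2n^2/\eta+1)\le3n^2N/\eta$ candidates for $q(u)$, which we can list.

Now fix an order $\pi$. For a prefix assignment $u$, round the remaining variables independently according to $p$, obtaining $z$. Backward induction in (3) gives
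$$U(u)\ge E\Big[\min_v\big(\|v-z\|_1+\mathbf 1[uv\notin A]\big)\Big],$$
where $v$ ranges over assignments to the remaining variables. The induction step uses only that a minimum of expectations is at least the expectation of the minimum. All distances are at most 1, so the empty assignment satisfies $U(\emptyset)\ge\Delta(p)$.

We claim that for the next variable $i$ and both $a\in\{0,1\}$,
$$U(u)\le U(ua)+w_i\gamma_\pi(u)(p_i-a)+\eta/n.\tag{7}$$
The last term pays for the rounding, so it suffices to bound (3). Write $U_a=U(ua)$.

- If $|U_1-U_0|\le w_i$, then (3) equals $U_a+(U_1-U_0)(p_i-a)$ for both $a$.
- If $U_1>U_0+w_i$, then $\gamma_\pi(u)=1$, and (3) equals $U_0+w_ip_i\le U_1+w_i(p_i-1)$.
- If $U_0>U_1+w_i$, then $\gamma_\pi(u)=-1$, and (3) equals $U_1-w_i(p_i-1)\le U_0-w_ip_i$.

This proves (7). Sum it along $x^*$, writing $x^*_{<i}$ for the part of $x^*$ before $i$. Since $U(x^*)=0$, every order $\pi$ satisfies
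$$\sum_iw_i\,\gamma_\pi(x^*_{<i})\,(p_i-x_i^*)\ge\Delta(p)-\eta\ge\eta.\tag{8}$$

For fixed $h$, let $G_h$ be the expectation of $\langle q(x^*|_P),p-x^*\rangle$ over $\pi$. If $i$ is uniform among the $h$ variables outside $P$, then $\pi^i$ is a uniform order with $i$ in position $n-h+1$. So the term of (8) in that position has expectation $G_h/h$, and
$$\sum_{h=1}^nG_h/h\ge\eta .$$
Also $G_h\le E[\sum_{i\notin P}w_i]=h/n$. Hence the terms with $h\le\eta n/2$ contribute at most $\eta/2$. Some $h>\eta n/2$ therefore has $G_h/h\ge\eta/(2n)$, and so $G_h\ge\eta^2/4$.

The rule picks this $h$ with probability $1/n$. The inner product is at most 1, so it is then at least $\eta^2/8$ with probability at least $\eta^2/8$. The vector $q=q(x^*|_P)$ is picked from the list with probability at least $\eta/(3n^2N)$. If all this happens, then $\|q\|_2\le1$ implies
$$\|p-(\eta^2/8)q-x^*\|_2^2\le\Psi(p)-2(\eta^2/8)^2+(\eta^2/8)^2=\Psi(p)-\eta^4/64 .$$
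Truncation to $[0,1]$ does not increase the distance to $x^*$. $\square$

Rule 2a makes an expensive guess, but is needed only a constant number of times. Rule 2b may be needed $O(\log N)$ times for fixed $\varepsilon$, so it must succeed with constant probability. Call $M$ *good* if
$$\mathrm{val}(M)\ge OPT_2-2\eta\qquad\text{and}\qquad\lambda(M)\le2/\kappa .$$

**Lemma 4.** *If the matrix $M$ in (4) is not good, then with probability at least $1/10$, Rule 2b decreases $\Psi$ by at least $\eta/(20\kappa)$.*

*Proof.* Let $\delta=W^{1/2}(x^*-p)$. Then $|\delta|^2=\Psi(p)$ and $Q(M(x^*))=\delta\delta^T$. Suppose that $\delta^TY\delta<\eta/\kappa=s^2$. Taking $M'=M(x^*)$ in (4) gives
$$\mathrm{val}(M)-\kappa\lambda(M)\ge OPT_2-2\eta .$$
As $\lambda(M)\ge0$, $\mathrm{val}(M)\le1$ and $OPT_2\ge 0$, the matrix $M$ would be good.

So $\xi\cdot\delta$ is a centered Gaussian of variance at least $s^2$, and it is at least $s$ with probability greater than 0.15. Since $E[|\xi|^2]=\mathrm{Tr}\,Y=1$, we have $|\xi|^2\le20$ with probability at least 0.95. When both events occur,
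$$|\delta-(s/20)\xi|^2\le|\delta|^2-s^2/10+s^2/20=\Psi(p)-\eta/(20\kappa).$$
Truncation again does not increase $\Psi$. $\square$

The next lemma is the heart of the analysis. It transfers closeness to $A$ from independent rounding to threshold rounding.

**Lemma 5.** *If $\lambda(M)\le2/\kappa$, then $E[\mathrm{dist}(x(g),A)]\le\Delta(p)+7\eta$.*

*Proof.* Both summands of $Q(M)$ are positive semidefinite, so neither has an eigenvalue above $2/\kappa$. Moreover, $W^{1/2}\Sigma W^{1/2}$ and $\sum_iw_iv_iv_i^T$ have the same nonzero eigenvalues. Thus, for all $g$,
$$\sum_iw_i(v_i\cdot g)^2\le\frac2\kappa|g|^2\qquad\text{and}\qquad\|y-p\|_1\le\sqrt{2/\kappa}\le\eta/2.\tag{9}$$

*Smoothing.* If $|v_i|^2<\eta$, put $\tilde x_i(g)=y_i$. Otherwise let $\tilde x_i(g)$ be $(t_i-g\cdot v_i/|v_i|)/\eta$, truncated to $[0,1]$. In the first case $E|\tilde x_i-x_i|=2y_i(1-y_i)<2\eta$. In the second, the two differ only when a standard Gaussian falls in an interval of length $\eta$. So for every $i$,
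$$E|\tilde x_i(g)-x_i(g)|\le2\eta.\tag{10}$$
In both cases $|\tilde x_i(g)-\tilde x_i(g')|\le\eta^{-3/2}|v_i\cdot(g-g')|$. By (9),
$$\|\tilde x(g)-\tilde x(g')\|_1\le\Lambda|g-g'|,\qquad\text{where }\Lambda=\eta^{-3/2}\sqrt{2/\kappa}.$$

*One block.* Fix a set $S$ of variables. For $z\in\{0,1\}^S$, let $f_z(g)$ be the distance from $\tilde x(g)|_S$ to the set of assignments that can replace $z$. This function is $\Lambda$-Lipschitz. Let $\mu_z=E[f_z]\in[0,1]$.

Group the assignments $z$ by the pair $(\sigma(z),\lfloor\mu_z/\eta^3\rfloor)$. There are at most $2N/\eta^3$ groups. Let $z'$ be a member of largest cost in the group of $z$. Whatever can replace $z$ can also replace $z'$. So $f_z\ge f_{z'}$, while $\mu_z\le\mu_{z'}+\eta^3$. Applying (1) to one such member of each group gives
$$E\Big[\max_z(\mu_z-f_z(g))\Big]\le\eta^3+\Lambda\sqrt{2\ln(2N/\eta^3)}\le2\eta^3,\tag{11}$$
by the choice of $\kappa$.

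*A fixed partition.* Let $r=\eta^{-2}$, and let $R_1,\dots,R_r$ partition the variables. Put
$$\mu^*=\min_{z\in A}\sum_j\mu_{z|R_j}.$$
Blockwise replacements keep an assignment in $A$. So $\mathrm{dist}(\tilde x(g),A)\le\sum_jf_{z|R_j}(g)$ for each $z\in A$. With (10), this yields
$$E[\mathrm{dist}(x(g),A)]\le\mu^*+2\eta.\tag{12}$$

Now take independent Gaussian vectors $g_1,\dots,g_r$. Let $x'$ agree with $x(g_j)$ on $R_j$, and let $\tilde x'$ agree with $\tilde x(g_j)$ on $R_j$. Every partial assignment can replace itself, so for all $z\in A$,
$$\|\tilde x'-z\|_1\ge\sum_jf_{z|R_j}(g_j)\ge\mu^*-\sum_j\ \max_{u\in\{0,1\}^{R_j}}\big(\mu_u-f_u(g_j)\big).$$
By (11), $E[\mathrm{dist}(\tilde x',A)]\ge\mu^*-2\eta$. By (10), $E[\mathrm{dist}(x',A)]\ge\mu^*-4\eta$. Together with (12), every partition satisfies
$$E[\mathrm{dist}(x(g),A)]\le E[\mathrm{dist}(x',A)]+6\eta.\tag{13}$$

*A random partition.* Assign each variable to a block independently and uniformly, and average (13). Conditioned on $g_1,\dots,g_r$, the bits of $x'$ are now independent, with means $\bar p_i=\frac1r\sum_jx_i(g_j)$. Hence $E[\mathrm{dist}(x',A)]=E[\Delta(\bar p)]$.

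Each $\bar p_i$ averages $r$ independent bits of mean $y_i$, so $E|\bar p_i-y_i|\le1/(2\sqrt r)=\eta/2$. By (6) and (9), $E[\Delta(\bar p)]\le\Delta(p)+\eta$. Substituting this into (13) completes the proof. $\square$

**Lemma 6.** *With probability at least $(2nN)^{-\mathrm{poly}(1/\eta)}$, Phases 2 and 3 output an assignment of value at least $\alpha\cdot OPT_2-12\eta$.*

*Proof.* Call an iteration *successful* in the following cases.

- $\Delta(p)\ge2\eta$, Rule 2a is chosen, and it achieves the decrease of Lemma 3.
- $\Delta(p)<2\eta$, $M$ is not good, Rule 2b is chosen, and it achieves the decrease of Lemma 4.
- $\Delta(p)<2\eta$, $M$ is good, and Rule 2c is chosen.

The conditions on $p$ and $M$ cover all possibilities. The respective conditional success probabilities are at least $\rho_a=\eta^3/(72n^3N)$, $\rho_b=1/30$ and $1/3$.

Since $0\le\Psi\le1$, a sequence of successful iterations contains at most $I_a$ of the first kind and at most $I_b$ of the second. Consider such a sequence with $i_a$ and $i_b$ iterations of these kinds. By backward induction on $i_a+i_b$, it continues successfully up to Rule 2c with probability at least $\frac13\rho_a^{I_a-i_a}\rho_b^{I_b-i_b}$. So all of Phase 2 is successful with probability at least
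$$\tfrac13\,\rho_a^{I_a}\rho_b^{I_b}\ge(2nN)^{-\mathrm{poly}(1/\eta)},$$
where we used $I_b=O(\eta^{-10}\log(N/\eta))$.

In that case $M$ is good and $\Delta(p)<2\eta$. By (2) and Lemma 5, the output of Phase 3 has expected value at least
$$\alpha\cdot\mathrm{val}(M)-E[\mathrm{dist}(x(g),A)]\ge\alpha\cdot OPT_2-11\eta .$$
Its value lies in $[0,1]$, so it is at least $\alpha\cdot OPT_2-12\eta$ with probability at least $\eta$. $\square$

**Theorem 1.** *For every $0<\varepsilon\le1/2$, there is a randomized algorithm for MAX-2-SATSC with running time $(LN)^{\mathrm{poly}(1/\varepsilon)}$, where $L$ is the input length and $N$ is the given bound on the width. It decides whether $A$ is empty. If $A\ne\emptyset$, it always outputs some $x\in A$, and $\mathrm{val}(x)\ge(\alpha-\varepsilon)\cdot OPT$ with probability at least $1-2^{-L}$.*

*Proof.* Lemma 1 decides emptiness. We may assume $OPT>0$. With probability at least $1/m$, Step 1a picks a heaviest clause among those satisfied by a fixed optimal assignment. Rounding the weights then costs this assignment at most $\omega/k\le OPT/k$, so
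$$\frac{\omega}{km}\,OPT_1\ge(1-1/k)\,OPT .$$

Suppose that the events of Lemmas 2 and 6 also occur. Let $V$ be the weight, after Step 1a, of the clauses made true in Step 1d. Lemma 2 gives $V+2D\cdot OPT_2\ge(1-16/k)\,OPT_1$. In the weights of Step 1a, the output has value at least
$$V+2D(\alpha\,OPT_2-12\eta)\ge\alpha(1-16/k)\,OPT_1-144k^3\eta\,OPT_1\ge(\alpha-17/k)\,OPT_1 .$$
If $D=0$, the output $0$ has the same value as $\hat x$, and the final bound holds as well. In the original weights, the value is therefore at least
$$(\alpha-17/k)(1-1/k)\,OPT\ge(\alpha-\varepsilon)\,OPT .$$

One run achieves this with probability at least $(LN)^{-\mathrm{poly}(1/\varepsilon)}$. The best of $(LN)^{\mathrm{poly}(1/\varepsilon)}$ independent runs achieves it with probability at least $1-2^{-L}$. $\square$

**Corollary 1.** *For fixed $\varepsilon>0$, weighted MAX-2-SAT has a randomized polynomial-time $(\alpha-\varepsilon)$-approximation under one arbitrary rational linear inequality together with a fixed number of constraints of the following kinds:*

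*a) a linear equation or inequality with polynomially bounded integer coefficients;*

*b) a system of linear congruences whose moduli have a polynomially bounded product, such as $O(\log n)$ parity checks;*

*c) a Boolean function given by an ordered binary decision diagram (OBDD), provided that its reduced OBDDs in all variable orders obey a fixed polynomial size bound.*

*Proof.* As $\sigma(u)$, take the partial sum in a) and the vector of partial residues in b). In c), take a canonical encoding of the reduced OBDD, in the given order, of the subfunction obtained by fixing $u$. It is computable in polynomial time. The number of subfunctions arising from a set $S$ is bounded by the OBDD size for an order that begins with $S$. For several constraints, use the tuple of their summaries, whose width is at most the product of the widths. $\square$

MAX-2-SATCC, with any $T$ and any clause weights, is a special case of a). Several inequalities with large coefficients can also be handled if they are packing constraints. This uses the usual partial enumeration for knapsack problems.

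**Corollary 2.** *For fixed $r$ and $\varepsilon>0$, weighted MAX-2-SAT has a randomized polynomial-time $(\alpha-\varepsilon)$-approximation under $r$ knapsack constraints $c^j(x)\le b_j$ with nonnegative integer data written in binary.*

*Proof.* Let $x^*$ be optimal and $K=\lceil8r/\varepsilon\rceil$. Let $a_i$ be the weight of the clauses containing the positive literal $x_i$. Then $a(x^*)\le2\,OPT$, and switching a set $Z$ of ones to zero loses at most $a(Z)$. Let $G$ consist of the $K$ ones of $x^*$ with largest $a_i$, or of all its ones if there are fewer. On $R=x^*\setminus G$ we have $a_i\le2\,OPT/K$. Put $b_j'=b_j-c^j(G)$.

For each $j$, go through the $i\in R$ with $c_i^j>0$ in increasing order of $a_i/c_i^j$, marking them until their total cost reaches $c^j(R)/K$. Without the last one, their $a$-value is at most $a(R)/K$. With it, their $a$-value is at most $4\,OPT/K$. Switch all marked variables to zero. The resulting assignment $x'$ loses at most $\varepsilon\,OPT/2$, and $c^j(x'\setminus G)\le(1-1/K)b_j'$ for all $j$.

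The algorithm tries all feasible sets $G$ of size at most $K$. It fixes $G$ to one, and fixes to zero every other variable with $c_i^j>b_j'$ for some $j$. Constraints with $b_j'=0$ are now vacuous. In the others, it rounds the coefficients up to multiples of $b_j'/(Kn)$. The new constraints imply the old ones, and for the right $G$ they admit $x'$. After scaling, their coefficients are integers of size at most $Kn$. Apply Corollary 1 with $\varepsilon/2$. $\square$

## Conclusion and Outlook

The semidefinite program in our algorithm never sees the constraint. It only has to stay concentrated around a point whose independent rounding is nearly feasible. For fixed $\varepsilon$, that point is found with $O(\log(nN))$ bits of guessing, which is why polynomial width gives polynomial time.

Two restrictions in Corollary 1 are necessary unless $\mathrm{NP}=\mathrm{RP}$. Under one equation with coefficients written in binary, finding any feasible assignment is the SUBSET SUM problem. The same is true under two inequalities with arbitrary coefficients of both signs, since they can express such an equation.

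We have not optimized the exponent of the running time, for which the proof gives $O(\varepsilon^{-41})$. It would be interesting to know whether time $f(\varepsilon)\cdot(LN)^{O(1)}$ suffices.

A second question concerns MAXCUT. Phases 2 and 3 use little about the objective beyond (2) and the local rounding ratio. Phase 1, however, relies on the fact that one true literal satisfies a clause. Is there a substitute for this phase that gives MAXCUT its cardinality-constrained ratio of about 0.858 under all constraints of polynomial width?

## References

- [A+] S. Abbasi-Zadeh, N. Bansal, G. Guruganesh, A. Nikolov, R. Schwartz and M. Singh, *Sticky Brownian Rounding and its Applications to Constraint Satisfaction Problems*, Proc. SODA, 2020.
- [AgS] A. A. Ageev and M. Sviridenko, *Pipage Rounding: A New Method of Constructing Algorithms with Proven Performance Guarantee*, J. Combinatorial Optimization 8(3), 307–328, 2004.
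- [AuS] P. Austrin and A. Stanković, *Global Cardinality Constraints Make Approximating Some Max-2-CSPs Harder*, Proc. APPROX, 2019. arXiv:1907.04165.
- [BGG] J. Brakensiek, S. Gopi and V. Guruswami, *CSPs with Global Modular Constraints: Algorithms and Hardness via Polynomial Representations*, Proc. STOC, 2019.
- [BLM] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
- [BM] M. Bläser and B. Manthey, *Improved Approximation Algorithms for MAX-2SAT with Cardinality Constraints*, Proc. ISAAC, 187–198, 2002.
- [BRS] B. Barak, P. Raghavendra and D. Steurer, *Rounding Semidefinite Programming Hierarchies via Global Correlation*, Proc. FOCS, 2011.
- [EMM] O. Etesami, S. Mahloujifar and M. Mahmoody, *Computational Concentration of Measure: Optimal Bounds, Reductions, and More*, Proc. SODA, 2020.
- [FK] A. Frieze and R. Kannan, *Quick Approximation to Matrices and Applications*, Combinatorica 19(2), 175–220, 1999.
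- [G+] P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala and E. Vigoda, *An FPTAS for #Knapsack and Related Counting Problems*, Proc. FOCS, 2011.
- [GLS] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
- [GS] V. Guruswami and A. K. Sinop, *Faster SDP Hierarchy Solvers for Local Rounding Algorithms*, Proc. FOCS, 2012.
- [H] T. Hofmeister, *An Approximation Algorithm for MAX-2-SAT with Cardinality Constraint*, Proc. ESA, 2003.
- [LNS] J. Lee, V. Nagarajan and X. Shen, *Max-Cut under Graph Constraints*, Proc. IPCO, 2016.
- [M] P. Manurangsi, *A Note on Max k-Vertex Cover: Faster FPT-AS, Smaller Approximate Kernel and Improved Approximation*, Proc. SOSA, 2019.
- [Mar] K. Marton, *A Simple Proof of the Blowing-Up Lemma*, IEEE Trans. Information Theory 32(3), 445–446, 1986.
- [MPV] Y. Makarychev, M. R. Pittu and A. Vakilian, *Max-Cut with Multiple Cardinality Constraints*, arXiv:2507.12607, 2025.
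- [O] OpenAI, *The Unique Games Theorem*, preprint, github.com/openai/math, 2026.
- [RT] P. Raghavendra and N. Tan, *Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies*, Proc. SODA, 2012. arXiv:1110.1064.
- [S] M. Sviridenko, *Best Possible Approximation Algorithm for MAX SAT with Cardinality Constraint*, Algorithmica 30(3), 398–405, 2001.
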